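\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sH}{\mathsf H}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
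\title{The M\'ezard--Parisi formula with a polynomial rate,\\ down to zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the free energy of random $K$-sat, and of the diluted $K$-spin model with even $K$, is within $C(1+\beta)N^{-c}$ of the M\'ezard--Parisi formula, for every size $N$ and inverse temperature $\beta$. The exponent $c>0$ is a small absolute constant, and $C$ depends only on $K$ and the connectivity. Being linear in $\beta$, the estimate passes to zero temperature. In particular, the expected optimum per variable converges at a polynomial rate for random Max-$K$-sat and for the maximum cut and the largest independent set of a sparse Erd\H os--R\'enyi graph. The new inequality is the lower bound. It holds for all permutation-invariant laws of clauses on $\pm1$ spins with a finite second moment.
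\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

M\'ezard and Parisi \cite{MP} predicted that the free energy of a diluted spin glass is described by a hierarchy of cavity fields that are independent from site to site. For a class of models that includes $K$-sat and the even $K$-spin model, interpolation shows that each such hierarchy gives an upper bound at every finite size \cite{FL,PT}. That these bounds are asymptotically sharp was proved in 2026 by Panchenko \cite{Pan} and, for models of even arity, by OpenAI \cite{OAI}.

Neither proof says how large the system has to be. The argument in \cite{Pan} works with asymptotic Gibbs measures and uses ultrametricity, hierarchical exchangeability and compactness. The argument in \cite{OAI} sends the size to infinity at a fixed depth of an auxiliary hierarchy, and then increases the depth. The situation at zero temperature is similar. The limits of the ground state energies were obtained by Bayati, Gamarnik and Tetali \cite{BGT} from superadditivity, which controls the finite-size error on one side only.

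In this paper we prove the M\'ezard--Parisi lower bound at finite size, with an error $C(1+\beta)N^{-c}$. The spins take two values, and the clauses need a second moment, in place of all the exponential moments assumed in \cite{Pan}. In the models where the interpolation bound holds, this bounds the distance to the limit. The dependence on $\beta$ is the main point. To approximate the ground state energy with polynomial accuracy one takes $\beta$ to be a power of $N$, and there an estimate with a constant $e^{C\beta}$ says nothing. Our estimate yields a polynomial rate for the ground state energy itself. The exponent is very small and we do not compute it. We also do not enlarge the class of models for which the upper bound holds.

The difficulty at large $\beta$ is that a single cavity clause can make an event of probability $e^{-\beta}$ typical. Information about typical replicas, such as concentration of multioverlaps, then no longer controls the cavity functional. Two observations replace it. First, a cavity term with $d$ inputs, however strong, produces a measure with density at most $2^d$ relative to the system in which its inputs are pinned to random signs. Second, after a suitable normalization, the effect of one input is a scalar product in a Hilbert space, and the vectors that can occur form a set of polynomial Gaussian width. Section \ref{sec:outline} explains how these facts are used.

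\paragraph{Some related work.}
Our setting is closest to that of \cite{OAI}. From that paper we take the finite auxiliary hierarchy with equally spaced parameters, its change of density calculus, and the ideas of comparing two adjacent levels and of encoding a site by nested conditional laws. The passage from additivity of cavity terms to factorization of densities, by summation by parts, appears in \cite{Pan}. The cavity scheme is that of Aizenman, Sims and Starr \cite{ASS}, and we use the pinning lemma of Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}; see also \cite{CKPZ}. Bounding a Gaussian width one layer at a time is a familiar device in learning theory \cite{BM}.

The limiting formula has been extended to Potts models in \cite{Potts}, and the M\'ezard--Parisi ansatz has been derived from the Franz--De Sanctis identities in \cite{FdS}. Polynomial rates are known for fully connected Gaussian models. See Aronow and Lopatto \cite{AL} for the Sherrington--Kirkpatrick model and Ho \cite{Ho} for vector spin glasses with finitely many spin values. Both use the Brascamp--Lieb inequality for the Gaussian disorder. For diluted models, power laws for the finite-size corrections have been studied heuristically and numerically, for example in \cite{BKM,FPR}.

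\section{Models and main result}\label{sec:models}

\subsection{The diluted models}
Let $K\ge2$ and $\lambda>0$. A clause is a random function $\theta:\{\pm1\}^K\to\mathbb R$, and we assume that permuting its arguments does not change its law. We also allow a random external field $h$, and assume that
\begin{equation}\label{eq:J}
 \sJ:=1+\bigl(\E\|\theta\|_\infty^2\bigr)^{1/2}+\E|h|<\infty.
\end{equation}
With independent copies $\theta_a$, $h_i$ and independent uniform indices in $\{1,\ldots,N\}$, put
\[
 H_N(\sigma)=\sum_{a\le\Pois(\lambda N)}\theta_a(\sigma_{i_{1,a}},\ldots,\sigma_{i_{K,a}})+\sum_{i\le N}h_i\sigma_i,
 \qquad \sigma\in\{\pm1\}^N.
\]
The free energy and the ground state energy are
\[
 F_N=\frac1N\E\log\sum_\sigma e^{H_N(\sigma)},\qquad E_N=\frac1N\E\max_\sigma H_N(\sigma).
\]
We write $F_N(\beta)$ when $(\theta,h)$ is replaced by $(\beta\theta,\beta h)$. The two main examples have $h=0$ and
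\begin{equation}\label{eq:examples}
 \theta=J\sigma_1\cdots\sigma_K\quad\text{($K$-spin)},\qquad
 \theta=-\prod_{v\le K}\frac{1+J_v\sigma_v}2\quad\text{($K$-sat)}.
\end{equation}
Here $J_1,\ldots,J_K$ are independent uniform signs, and $J$ is a uniform sign or a standard Gaussian.

\subsection{The M\'ezard--Parisi formula}
Given parameters $0<m_1<\cdots<m_k$, a filtration $(\cF_j)_{0\le j\le k}$ and a bounded $\cF_k$-measurable variable $X$, define the \emph{values} of $X$ by
\begin{equation}\label{eq:rec}
 X_k=X,\qquad X_{j-1}=\frac1{m_j}\log E\bigl[e^{m_jX_j}\mid\cF_{j-1}\bigr].
\end{equation}
A \emph{trial} $\cT$ consists of such parameters and a measurable function $\mathsf s:[0,1]^{k+1}\to\{\pm1\}$. Let $Z^v=(Z^v_0,\ldots,Z^v_k)$, $v\ge1$, be independent uniform vectors, and let $\cF_j$ be generated by their coordinates $0,\ldots,j$. For a function $A:\{\pm1\}^d\to\mathbb R$, set
\[
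 \cT(A)=EX_0,\qquad X=A(\mathsf s(Z^1),\ldots,\mathsf s(Z^d)).
\]
We apply this to three random functions of the signs $s_{a,v}$. With
$A^\varsigma=h\varsigma+\sum_{a\le\Pois(\lambda K)}\theta_a(s_{a,1},\ldots,s_{a,K-1},\varsigma)$, they are
\[
 A_{\rm site}=\log\sum_{\varsigma=\pm1}e^{A^\varsigma},\qquad
 A_{\max}=\max_{\varsigma=\pm1}A^\varsigma,\qquad
 A_{\rm bond}=\sum_{a\le\Pois(\lambda(K-1))}\theta_a(s_{a,1},\ldots,s_{a,K}).
\]
The M\'ezard--Parisi value and its zero temperature version are
\begin{equation}\label{eq:P}
 \cP=\inf_{\cT:\,m_k=1}\E\bigl[\cT(A_{\rm site})-\cT(A_{\rm bond})\bigr],\qquad
 \cP_\infty=\inf_{\cT}\E\bigl[\cT(A_{\max})-\cT(A_{\rm bond})\bigr].
\end{equation}
For $h=0$, the number $\cP$ is the infimum in \cite[Theorem 2.1]{Pan}. Indeed, the step with $m_k=1$ averages the Boltzmann factor over independent spins with magnetizations $\int\mathsf s\,dZ_k$. The other steps compute the expected logarithm of a sum over a Ruelle probability cascade \cite[Theorem 2.9]{SKbook}. Finally, the root coordinate $Z_0$ does not affect the infimum, because it is the limit of an extra level whose parameter tends to zero.

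\begin{theorem}[M\'ezard--Parisi formula at finite size]\label{thm:main}
There is an absolute constant $c>0$, and for all $K\ge2$ and $\lambda>0$ there is $C=C(K,\lambda)$, such that for every model satisfying \eqref{eq:J} and every $N\ge1$,
\begin{equation}\label{eq:lower}
 F_N\ge\cP-C\sJ N^{-c},\qquad E_N\ge\cP_\infty-C\sJ N^{-c}.
\end{equation}
For $K$-sat with $K\ge2$ and for the $K$-spin model with even $K$, for all $\beta>0$ and $N\ge1$,
\begin{equation}\label{eq:twosided}
 0\le\cP(\beta)-F_N(\beta)\le C(1+\beta)N^{-c},\qquad 0\le\cP_\infty-E_N\le CN^{-c}.
\end{equation}
\end{theorem}

\paragraph{The Franz--Leone upper bound.}
The inequality $F_N(\beta)\le\cP(\beta)$ in \eqref{eq:twosided} is the interpolation bound of \cite{FL,PT}. Its validity for $K$-sat with odd $K$ is an observation of Talagrand; see \cite[Section 2.2]{Pan}. By \cite{PT} (see also \cite{OAI}), the bound $F_N\le\cP$ holds more generally, with any integrable field, if $K$ is even and
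\begin{equation}\label{eq:PT}
 e^{\theta(\sigma)}=\kappa_0\Bigl(1+\kappa_1\prod_{v\le K}f_v(\sigma_v)\Bigr),\qquad
 \Bigl|\kappa_1\prod_{v\le K}f_v(\sigma_v)\Bigr|<1,\qquad \E(-\kappa_1)^i\ge0\quad(i\ge1),
\end{equation}
where the random functions $f_v$ are i.i.d.\ and independent of $\kappa_1$. In all these models \eqref{eq:lower} gives a two-sided estimate of $F_N$. Here is one consequence.

\begin{corollary}\label{cor:graphs}
Fix $\gamma>0$. Let $\mathrm{OPT}_N$ be the size of a maximum cut, or of a largest independent set, in the Erd\H os--R\'enyi graph $G(N,\gamma/N)$, and let $\mathrm{opt}=\lim_N\E\,\mathrm{OPT}_N/N$. Then
$|\E\,\mathrm{OPT}_N/N-\mathrm{opt}|\le C(\gamma)N^{-c}$.
\end{corollary}

\section{The cavity lower bound}\label{sec:cavity}

In Sections \ref{sec:cavity}--\ref{sec:induction}, the letter $C$ denotes absolute constants, and $\osc$ is the maximum of a function minus its minimum.

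\subsection{The hierarchical change of density}
Consider a finite probability space with a positive measure $P$ and a filtration $(\cF_l)_{l\le r}$, with $\cF_0$ trivial. Define the values $X_l$ by \eqref{eq:rec} with the parameters $\zeta_l=l/r$. They are monotone in $X$ and commute with adding constants. The positive martingale
\begin{equation}\label{eq:rho}
 \rho^X_l=\exp\sum_{i=1}^l\zeta_i(X_i-X_{i-1})=\exp\Bigl(\zeta_lX_l-\frac1r\sum_{i=0}^{l-1}X_i\Bigr)
\end{equation}
defines the \emph{tilted measure} $P^X=\rho^X_rP$. We need three elementary facts.
\begin{itemize}
\item \emph{Chain rule.} The values of $Y$ under $P^X$ are $(X+Y)_l-X_l$, and $(P^X)^Y=P^{X+Y}$. This follows by backward induction and holds for any parameters.
\item \emph{Subadditivity.} If $e^{\zeta X_l}\le\sum_se^{\zeta X^s_l}$ for some $\zeta\ge\zeta_l$, then $e^{\zeta'X_i}\le\sum_se^{\zeta'X^s_i}$ for all $i<l$ and $0<\zeta'\le\zeta_{i+1}$. Indeed, such an inequality survives lowering the exponent and taking conditional expectations.
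\item If $X$ is $\cF_l$-measurable, then Jensen's inequality and Hoeffding's lemma give
\begin{equation}\label{eq:hoeffding}
 0\le X_0-EX\le\zeta_l(\osc X)^2/8.
\end{equation}
\end{itemize}

\subsection{The perturbation}\label{sec:pert}
Let $b$ be an integer larger than a suitable absolute constant, let $d\ge2$ satisfy $2^d\le b$, and put $B=b^2$. We will use a sequence of integers
\begin{equation}\label{eq:scales}
 b,\quad R,\quad 1/\tau,\quad \sH,\quad \nu,\quad 1/\delta,\quad r,
\end{equation}
in which each term is a sufficiently large integer power of the preceding one. The exponents are absolute constants, chosen from left to right. Put $n=\nu^{10}$.

Let $\pi$ be a finitely supported law of functions $A:\{\pm1\}^d\to[0,b]$, and let $\pi'$ be the equal mixture of $\pi$ and the point mass at the zero function. For signs $s,\sigma$, let $\psi_s(\sigma)=e^{-2b}$ if $\sigma\ne s$ and $\psi_s(\sigma)=1-e^{-2b}$ otherwise. Let $\psi_0=1$. Adding $\log\psi_s(\sigma_i)$ to a Hamiltonian will be called \emph{pinning} the site $i$ to $s$. Define
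\begin{equation}\label{eq:Acirc}
 A^\circ(\sigma)=\log\sum_{s\in\{\pm1\}^d}e^{A(s)}\prod_{v\le d}\psi_{s_v}(\sigma_v).
\end{equation}
Then $0\le A^\circ\le b$ and $|A^\circ-A|\le2de^{-b}\le1/b$. The \emph{list} of $A$ consists of $A^\circ$ and the $3^d$ functions $\sum_v\log\psi_{s_v}(\sigma_v)$, $s\in\{-1,0,1\}^d$. They are all bounded by $B$ in absolute value.

A \emph{probe} is a random pair $(X^0,X^1)$ of functions on $\{\pm1\}^N$. To sample it, draw $A\sim\pi'$, two independent uniform entries of its list, and $d$ independent uniform sites, and evaluate both entries at these sites. A \emph{switch at level $l$} consists of a probe, a uniform integer $u\in[-2B,2B]$ and a uniform bit $y$. Its energy is
\[
 X^y(\sigma)+uy.
\]
The probe and the offset $u$ are quenched, while the bit is revealed at level $l$.

For each $1\le l\le r$, take $M_l$ independent switches at level $l$, where the $M_l$ are independent and uniform on $\{0,\ldots,r-1\}$. In addition, pin $(n-1)d$ independent uniform sites to independent uniform signs, all quenched. Let $X^{\rm pert}$ be the total energy of the switches and pins. Given any $H:\{\pm1\}^N\to\mathbb R$, let $\sigma$ have the Gibbs law of $H$, independently of the bits. For $l<r$, let $\cF_l$ be generated by the bits at levels up to $l$, and let $\cF_r$ be generated by all bits and $\sigma$. With $\E$ the average over the quenched data, set
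\[
 W_N(H)=\log\sum_\sigma e^{H(\sigma)}+\E X^{\rm pert}_0.
\]
By the chain rule, $W_N(H)$ also equals $N\log2+\E(H+X^{\rm pert})_0$, computed with uniform $\sigma$. In particular, $W_N$ is monotone and commutes with adding constants. Also, $|X^{\rm pert}|\le b^C$.

\subsection{The approximation theorem}
The following statement involves no disorder in $H$, and its error does not depend on $N$.

\begin{theorem}[Approximation by trials]\label{thm:approx}
For every $N$ and every $H:\{\pm1\}^N\to\mathbb R$ there is a random trial $\cT$ with $m_k=1$, independent of $A$, such that
\[
 \int\Bigl|\E W_N\bigl(H+A(\sigma_{i_1},\ldots,\sigma_{i_d})\bigr)-W_N(H)-\E\cT(A)\Bigr|\,\pi(dA)\le\frac Cb.
\]
Here the sites $i_1,\ldots,i_d$ are independent and uniform.
\end{theorem}

Thus cavity terms of strength $b$ are reproduced to accuracy $C/b$, at a cost in the logarithm of the partition function that is only polynomial in $b$.

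\section{Outline of the proof}\label{sec:outline}

\paragraph{Decoupling.}
Moving the bits of two switches from level $l+1$ to level $l$ changes the free energy slightly. To first order, the mixed difference is proportional to the mutual information of the two bits. Since the numbers of switches are random, this difference is small on average. In Section \ref{sec:switches} we transfer the resulting independence to systems in which the bits are quenched. The relevant densities could be as small as $e^{-CB}$, and the main task is to show that they are only polynomially small where they matter.

\paragraph{Hiding the pins.}
In Section \ref{sec:ports} we regard the signs of the pins as a hidden signal. A cavity term that replaces $d$ pins then has a bounded likelihood ratio. We construct one filtration in which all these ratios are approximate martingales, and remain so after conditioning on any variable of small entropy.

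\paragraph{Freezing the shared randomness.}
The state of a site at a given level is a nested law of future likelihood ratios, which we call a message. In Section \ref{sec:messages} we show that polynomially many bits describe a message with polynomial accuracy. By the pinning lemma, the messages of different sites are therefore nearly independent given a variable of small entropy. We do not prove that this shared variable is absent. In Section \ref{sec:induction} we freeze it, one level at a time, and the martingale property shows that the cavity terms do not notice. This proves Theorem \ref{thm:approx}. Theorem \ref{thm:main} is deduced in Section \ref{sec:final}.

\section{Factorization for two probes}\label{sec:switches}

Fix an arbitrary $H$. In this and the next section, $P$ is the law of $\sigma$ and the bits tilted by the energy of the switches only. All values and densities are computed from $P$, and $E$ is its expectation. Take two more independent probes $(X^0,X^1)$ and $(X'^0,X'^1)$. For $y,y'\in\{0,1\}$, let $V_l(y,y')$, $\rho_l(y,y')$ and $P^{yy'}$ be the values, densities and tilted measure of $X^y+X'^{y'}$. Write
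\[
 V_l(y,y')=V_l(0,0)+g_ly+g_l'y'+D_lyy'.
\]
Then $|g_l|,|g'_l|\le2B$, $|D_l|\le4B$ and $D_r=0$. We regard $\rho_l$ as a $2\times2$ matrix, and write $\sum\rho_l$ and $\min\rho_l$ for the sum and the minimum of its entries.

\begin{proposition}[Factorization]\label{prop:factor}
If $l\le r$ is a positive multiple of $r/R$, then
\[
 \E E\Bigl[\frac{|\det\rho_l|}{\sum\rho_l}+|D_l|\min\rho_l\Bigr]\le\delta.
\]
\end{proposition}

\subsection{Moving two switches by one level}
Fix $1\le l<r$. Give the two probes independent offsets $u,u'$, and put $Y_i(y,y')=V_i(y,y')+uy+u'y'$. Let $P^*$ be the measure obtained by adding them as switches at level $l+1$. Under $P^*$, the law of the two bits given $\cF_l$ is
\[
 p^*(y,y')\propto\exp\bigl(\zeta_{l+1}Y_l(y,y')\bigr).
\]
Let $I(p^*)$ be the mutual information of the bits under this law.

\begin{lemma}\label{lem:info}
We have $\E E^*I(p^*)\le CB^4/r$.
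\end{lemma}
\begin{proof}
Place a subset $J$ of the two bits at level $l$ and the rest at level $l+1$. Averaging the bits in $J$ first within level $l$, we see that the root value of the energy of the two switches is the root value of the $\cF_l$-measurable variable
\[
 S^J=S^\emptyset+\frac1{\zeta_l}\log\Av\,\varrho_J^{\,l/(l+1)},\qquad
 S^\emptyset=\frac1{\zeta_{l+1}}\log\Av\,e^{\zeta_{l+1}Y_l}.
\]
Here $\Av$ is the uniform average over the bits, and $\varrho_J$ is the density of the $J$-marginal of $p^*$ relative to the uniform law. Since $\osc\log\varrho_J\le CB\zeta_{l+1}$, the relative entropy $\mathrm{KL}_J=\Av\varrho_J\log\varrho_J$ is at most $CB^2\zeta_{l+1}^2$. Hoeffding's lemma, applied to $-(\log\varrho_J)/(l+1)$ under $p^*$, gives
\[
 S^J-S^\emptyset=-\frac r{l(l+1)}\mathrm{KL}_J+O\Bigl(\frac{B^2}{rl}\Bigr)=O\Bigl(\frac{B^2}r\Bigr).
\]
The tilt of $P$ by $S^\emptyset$ agrees with $P^*$ on $\cF_l$. Hence, by the chain rule and \eqref{eq:hoeffding},
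\begin{equation}\label{eq:second}
 \sum_J(-1)^{|J|}\E S^J_0=-\frac r{l(l+1)}\E E^*I(p^*)+O\Bigl(\frac{B^4}{rl}\Bigr).
\end{equation}

For fixed counts $M=(M_i)$, let $\Delta(M)$ be the expected root value with one extra switch at level $l$, minus the same quantity with this switch at level $l+1$. The computation above, for one switch, gives $|\Delta(M)|\le CB^2/r$. The left side of \eqref{eq:second} is $\E[\Delta(M+1_l)-\Delta(M+1_{l+1})]$, where $1_l$ is a unit vector. The laws of the two shifted vectors are within $2/r$ in total variation, so this is $O(B^2/r^2)$. Multiplying \eqref{eq:second} by $l(l+1)/r$ proves the lemma.
\end{proof}

\subsection{An exponential moment}
\begin{lemma}\label{lem:cost}
Suppose that $|X-X'|\le2B$, and put $f_i=X_i-X'_i$. For every $l\le r$,
\[
 E^X\exp\Bigl(\frac1{4r}\sum_{i<l}(f_i-f_l)^+\Bigr)\le6B.
\]
\end{lemma}
\begin{proof}
The conditional density of $P^{X'}$ relative to $P^X$ at step $i$ is $e^{\zeta_i(f_{i-1}-f_i)}$. By Jensen's inequality at each step,
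\begin{equation}\label{eq:superm}
 E^X\bigl[e^{\zeta(f_i-f_{i'})}\mid\cF_i\bigr]\le1\qquad(i<i',\ 0<\zeta\le\zeta_{i+1}).
\end{equation}
Consider the blocks $\{i<l:2^{-j}<\zeta_{i+1}\le2^{1-j}\}$ for $1\le j\le j_*=\lceil\log_2B\rceil$. Block $j$ has at most $2^{1-j}r$ elements. The indices outside the blocks number at most $r/B$ and contribute at most $1$ to the exponent. Choose a uniform index $i_j$ in each nonempty block. Let $i_j'$ be the next larger chosen index, or $l$ if there is none. Since $(f_{i_j}-f_l)^+\le\sum_{j'\le j}(f_{i_{j'}}-f_{i'_{j'}})^+$, the exponent is at most the average, over these choices, of
\[
 1+\sum_j2^{-j}(f_{i_j}-f_{i'_j})^+.
\]
By convexity we may fix the choices. By \eqref{eq:superm}, the exponential of the $j$th term has conditional mean at most $2$ given $\cF_{i_j}$. The expectation is therefore at most $e\,2^{j_*}\le6B$.
\end{proof}

\subsection{From switches to quenched bits}
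\begin{proof}[Proof of Proposition \ref{prop:factor}]
Let $\bar P=\frac14\sum P^{yy'}$, averaged also over the quenched data. The posterior $p_i=\rho_i/\sum\rho_i$ is a martingale under $\bar P$, and we have to bound
\begin{equation}\label{eq:target}
 4\bar E\bigl[|\det p_l|+|D_l|\min p_l\bigr].
\end{equation}
Let $\eta_i$ be the smallest of the two row sums and two column sums of $p_i$. It is a supermartingale. For $i<r$, put
\[
 Z_i=\frac1r\sum_{i'\le i}|D_{i'}|,\qquad
 \Lambda_i=Z_i+\min_{u,u'}\frac1r\sum_{i'\le i}\bigl(|g_{i'}+u|+|g'_{i'}+u'|\bigr),
\]
with the minimum over the possible offsets. The sequence $\Lambda_i$ is nondecreasing, and $\Lambda_0$ and its increments are at most $12B/r$. Let $\epsilon=\delta^2$ and $\Lambda=C_1\log(1/\epsilon)$, with a large absolute constant $C_1$. We call the positive multiples of $r/R$ \emph{grid levels}.

\emph{Step 1: additivity while $\Lambda_i$ is small.}
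We claim that, for $\epsilon^2r\le i<r$, the event
\[
 \Omega_i=\{\Lambda_i\le\Lambda,\ \eta_i\ge\epsilon,\ |D_i|>\epsilon\}
\]
has $\bar P(\Omega_i)\le\epsilon^{-C}/r$. Fix a point of $\Omega_i$ and the minimizing offsets, and consider $P^*$ and $p^*$ with $l=i$. By the choice of the offsets, $r^{-1}\sum_{i'\le i}\osc Y_{i'}\le\Lambda$, where the oscillation is in $(y,y')$. Let $S_{i'}$, $i'\le i$, be the values of the energy of the two switches. By \eqref{eq:rho}, the joint density of $\cF_i$ and the two bits under $P^*$, relative to $P$ and the uniform law, is
\begin{equation}\label{eq:compare}
 \rho_i(y,y')\exp\Bigl(-\frac1r\sum_{i'\le i}\bigl(S_{i'}-Y_{i'}(y,y')\bigr)\Bigr).
\end{equation}
Subadditivity gives $S_{i'}\le\max Y_{i'}+\min(\zeta_{i'+1}^{-1}\log4,\,12B)$. The last term, summed over $i'$ and divided by $r$, is at most $C\log B$. Thus \eqref{eq:compare} implies
\[
 \frac{dP^*}{d\bar P}\Big|_{\cF_i}\ge B^{-C}e^{-\Lambda},\qquad p^*\ge e^{-\Lambda}p_i.
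\]
The marginal probabilities of $p^*$ are therefore at least $\epsilon e^{-\Lambda}$. The logarithm of its cross ratio $p^*(0,0)p^*(1,1)/(p^*(0,1)p^*(1,0))$ is $\zeta_{i+1}D_i$, of absolute value at least $\epsilon^3$. So some entry of $p^*$ differs from the product of the marginals by at least $\epsilon^5e^{-2\Lambda}/10$, and $I(p^*)\ge\epsilon^C$ by Pinsker's inequality. Each pair of offsets has probability $(4B+1)^{-2}$. It follows that $\E E^*I(p^*)\ge\epsilon^C\bar P(\Omega_i)$, and Lemma \ref{lem:info} proves the claim.

\emph{Step 2: $\Lambda_i$ is small while all four options are plausible.}
We claim that the event
\[
 \Omega'_i=\{\min p_i\ge\epsilon^2/2,\ \Lambda_i-Z_i>\Lambda-13\}
\]
has $\bar P(\Omega'_i)\le\epsilon^2$. Take $u,u'$ nearest to $-g_i,-g_i'$. Then $\Lambda_i-Z_i$ is at most $1$ plus the four sums $r^{-1}\sum_{i'<i}(g_{i'}-g_i)^\pm$ and $r^{-1}\sum_{i'<i}(g'_{i'}-g'_i)^\pm$. By Lemma \ref{lem:cost}, each sum exceeds $x$ with probability at most $6Be^{-x/4}$ under one of the measures $P^{yy'}$. On the event $\{\min p_i\ge\epsilon^2/2\}$ we have $\bar P\le\epsilon^{-2}P^{yy'}$ on $\cF_i$ for all $y,y'$. The claim follows if $C_1$ is large.

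\emph{Step 3: induction over the grid.}
Since $r$ is a large power of $1/\epsilon$, the following holds with probability at least $1-3\epsilon$: at most $\epsilon^2r$ of the events $\Omega_i$ occur, and neither $\Omega_i$ nor $\Omega'_i$ occurs at a grid level $i<r$. We work on this event. Let $T$ be the first $i$ with $\eta_i<\epsilon$, or $T=\infty$ if there is none. We show that $\Lambda_i\le\Lambda$ for all $i<\min(T,r)$.

This is clear up to the first grid level, as $R\ge B$. Whenever $i<T$ and $\Lambda_i\le\Lambda$, all but $3\epsilon^2r$ of the indices $i'\le i$ have $|D_{i'}|\le\epsilon$, so $Z_i\le13\epsilon$. If $i$ is also a grid level, then $|D_i|\le\epsilon$. By \eqref{eq:rho}, the logarithm of the cross ratio of $p_i$ is $\zeta_iD_i-r^{-1}\sum_{i'<i}D_{i'}$, of absolute value at most $14\epsilon$. Hence $\min p_i\ge e^{-14\epsilon}\eta_i^2\ge\epsilon^2/2$. As $\Omega'_i$ does not occur, $\Lambda_i\le\Lambda-12$. The bound $\Lambda$ then persists up to the next grid level, which completes the induction.

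Consequently, on our event and when $T>l$, the integrand in \eqref{eq:target} is at most $C\epsilon$. This includes $l=r$, where $D_r=0$. In every case the integrand is at most $5B\eta_l$, and $\bar E[\eta_l;T\le l]\le\epsilon$ by optional stopping. So \eqref{eq:target} is at most $CB\epsilon\le\delta$.
\end{proof}

\section{Hidden pins}\label{sec:ports}

From now on we mostly use a coarse set of levels, called \emph{stages}:
\[
 m_0=b^{-4},\qquad m_j=m_0+j/R,\qquad l_j=m_jr\qquad(0\le j\le k),
\]
where $k$ is defined by $m_k=1$. Every $l_j$ is a grid level.

\subsection{Ports, cells and their features}
There are $L=nd$ \emph{ports}, each attached to an independent uniform site. A \emph{cell} $e=(a_1,\ldots,a_d;A)$ is a tuple of distinct ports together with a function $A$. It has the set of \emph{options} $O=\{\pm1\}^d\cup\{\star\}$. The option $s$ pins the sites of its ports to the signs $s_1,\ldots,s_d$. The option $\star$ instead adds the function $A^\circ$ of the spins at these sites.

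Let $e_1,\ldots,e_n$ be a uniformly random partition of the ports into cells, with independent functions $A_t\sim\pi'$. For $\xi\in O^n$, let $V_l(\xi)$, $\rho_l(\xi)$ and $P^\xi$ be the values, densities and tilted measure of the total energy of these options. Write $\xi^{t\to o}$ for $\xi$ with its coordinate $t$ replaced by $o$. Sums over $s$ always range over $\{\pm1\}^d$. Define
\[
 q^t_j(o;\xi)=\frac{\rho_{l_j}(\xi^{t\to o})}{\sum_s\rho_{l_j}(\xi^{t\to s})},\qquad
 c^t_l(s;\xi)=A_t(s)+V_l(\xi^{t\to s})-V_l(\xi^{t\to\star}).
\]
These do not depend on $\xi_t$, and we often omit $t$ and $\xi$. By \eqref{eq:Acirc}, $\sum_se^{c_r(s)}=1$. By the chain rule, the $c_l(s)$ are the values of $c_r(s)$ under $P^{\xi^{t\to\star}}$. Hence
\begin{equation}\label{eq:c}
 -3B\le c_l(s)\le0,\qquad \sum_se^{\zeta_lc_l(s)}\ge1.
\end{equation}
Formula \eqref{eq:rho} gives the basic identity
\begin{equation}\label{eq:basic}
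 q_j(\star)\,e^{m_jc_{l_j}(s)}=q_j(s)\exp\Bigl(\frac1r\sum_{i<l_j}c_i(s)\Bigr)\le q_j(s).
\end{equation}
Summing over $s$ shows that $q_j(\star)\le1$. This is the density bound mentioned in the introduction. For $j<k$, also put
\[
 w_j(s)=q_j(\star)\,e^{m_{j+1}c_{l_j}(s)}\le\min\bigl(q_j(\star),q_j(s)\bigr).
\]
The numbers $q_j(o)$ and $w_j(s)$ are the \emph{features} of the cell at stage $j$.

Our reference measure $\Prob$ pins all ports to independent uniform signs $S=(S_a)_{a\le L}$, and then samples the bits and spins from $P^S$. Under $\Prob$, features are evaluated at $\xi=S$ unless stated otherwise. They then depend on the partition only through the cell in question. The vector $\mathbf q_j=(q_j(s))_s$ is the law of the signs of the cell, given $\cF_{l_j}$ and all the other signs. In the same way, let $p^a_j$ be the law of $S_a$ given $\cF_{l_j}$ and the signs of all other ports.

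\begin{lemma}[Stability]\label{lem:stable}
\begin{enumerate}
\item[(a)] Let $\xi,\xi'\in O^n$ be fixed and differ in one coordinate. If $f$ is a feature of a cell $e_t$ at a stage $i\le j$, then
\[
 \E E\bigl[\min\bigl(\rho_{l_j}(\xi),\rho_{l_j}(\xi')\bigr)\,|f(\xi)-f(\xi')|\bigr]\le b^C\delta.
\]
\item[(b)] Under $\Prob$, we have $\E\|\mathbf q_j-\bigotimes_vp_j^{a_v}\|_1\le b^C\delta$.
\item[(c)] Let $\mathsf g_a=\frac12\bigl(V_{l_0}(S^{a\to+})-V_{l_0}(S^{a\to-})\bigr)$, where only the sign of port $a$ is replaced. Under $\Prob$,
\[
 \E\osc_s\Bigl(V_{l_0}(S^{t\to s})-\sum_v\mathsf g_{a_v}s_v\Bigr)\le b^C\delta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Proposition \ref{prop:factor} holds for every $H$. By the chain rule and the homogeneity of its integrand, we may absorb into $H$ the energy of all ports that are not being varied. We may also prescribe which entries of the lists form the two probes, at the cost of a factor $(3^d+1)^4\le b^C$.

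(a) The minimum of two martingales is a supermartingale, so we may take $i=j$. We may also assume that the changed coordinate is not $t$. Let $\rho(o)$ and $\rho'(o)$ be the densities at $\xi^{t\to o}$ and $\xi'^{\,t\to o}$, and let $\Sigma,\Sigma'$ be their sums over $s$. Since $\rho(o)\le\Sigma$ and $\rho'(o)\le\Sigma'$ for all $o$, the minimum in (a) is at most $\min(\Sigma,\Sigma')$, and
\[
 \min(\Sigma,\Sigma')\,|q(o)-q'(o)|\le4\sum_s\frac{|\rho(o)\rho'(s)-\rho'(o)\rho(s)|}{\rho(o)+\rho(s)+\rho'(o)+\rho'(s)}.
\]
Proposition \ref{prop:factor} bounds each term. For $w(s)$, put $\Delta=|q(\star)-q'(\star)|+|q(s)-q'(s)|$ and $\mu=\min(q(\star),q(s),q'(\star),q'(s))$. By symmetry, assume that $D=c(s)-c'(s)\ge0$. Then
\[
 |w(s)-w'(s)|\le\Delta+w(s)\min(1,D)\le2\Delta+\mu D.
\]
Here $D$ is the mixed difference of the values for the four options involved, and $\mu\min(\Sigma,\Sigma')$ is at most the smallest of their densities. So Proposition \ref{prop:factor} applies again.

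(b) Let $\mathbf q^v$ be the marginal of $\mathbf q_j$ on coordinate $v$, and $\mathbf q^{-v}$ its marginal on the others. The norm $\|\mathbf q_j-\mathbf q^v\otimes\mathbf q^{-v}\|_1$ is at most four times the sum of the absolute values of the $2\times2$ minors of the matrix $q_j(s_v,s_{-v})$. Its mean is at most $b^C\delta$, by Proposition \ref{prop:factor} with one probe on port $a_v$ and the other on the remaining ports of the cell. This mean equals $\E\|p_j^{a_v}-\mathbf q^v\|_1$. It remains to use $\|\mathbf q_j-\bigotimes_v\mathbf q^v\|_1\le\sum_v\|\mathbf q_j-\mathbf q^v\otimes\mathbf q^{-v}\|_1$.

(c) Since $m_0B\le1$, \eqref{eq:rho} shows that the densities $\rho_{l_0}(S^{t\to o})$, $o\in O$, differ by factors of at most $e^4$. By Proposition \ref{prop:factor} for two single ports, every mixed second difference of $s\mapsto V_{l_0}(S^{t\to s})$ has mean absolute value at most $b^C\delta$. Telescoping from the true signs proves (c).
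\end{proof}

\subsection{A common filtration}
The feature $q_j(o)$ is a martingale when the signs outside the cell are known. We need a single filtration that serves all cells, so it has to hide all the signs. It must nevertheless determine the features. For this purpose we reveal resampled signs. Under $\Prob$, given everything else, draw independently
\[
 Y_j\sim\bigotimes_{a\le L}p_j^a,\qquad 0\le j\le k.
\]
Let $\cG_j$ be generated by the quenched data of the switches, the sites of the ports, $\cF_{l_j}$ and $Y_0,\ldots,Y_j$. Below, the cell $e=e_1$ is random and independent of $S$ and $\cG_k$. It is held fixed in all conditional expectations. Put $\hat p^a_j=\E[p_j^a\mid\cG_j]$.

\begin{proposition}[Martingale property]\label{prop:mart}
Under $\Prob$, for every feature $f$ at stage $j$,
\begin{equation}\label{eq:meas}
 \E\bigl|f-\E[f\mid\cG_j]\bigr|\le\tau^2,\qquad
 \E\Bigl\|\mathbf q_j-\bigotimes_v\hat p_j^{a_v}\Bigr\|_1\le\tau^2.
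\end{equation}
If $j\ge1$ and $\chi$ is $\cG_j$-measurable with at most $e^{\sH}$ values, then for every $o\in O$,
\begin{equation}\label{eq:mart}
 \E\bigl|\E[q_j(o)\mid\cG_{j-1},\chi]-q_{j-1}(o)\bigr|\le\tau^2.
\end{equation}
\end{proposition}

To prove this we compare $\Prob$ with a system in which about $\nu$ of the cells have the option $\star$. For $\alpha\in\{0,\nu^{-9}\}$, let $\mu(\star)=\alpha$ and $\mu(s)=(1-\alpha)2^{-d}$. Under the measure $\mathbb Q_\alpha$, draw $\xi\sim\mu^{\otimes n}$, sample from $P^\xi$, and draw $Y_j\sim\bigotimes_t\mathbf q_j^t(\xi)$ independently over $j$. By Lemma \ref{lem:stable}(b), $\mathbb Q_0$ is within $1/n$ of $\Prob$ in total variation.

For a fixed stage $j$, define probability vectors on $O$ by
\[
 \kappa^t(o;\xi)=\frac{2^d\mu(o)\,q_j^t(o;\xi)}{Z^t(\xi)},\qquad Z^t(\xi)=1+\alpha\bigl(2^dq^t_j(\star;\xi)-1\bigr).
\]
Under the measure $\mathbb Q'_{\alpha,j}$ the order of sampling is reversed. Draw uniform signs $Y_j$ and sample from $P^{Y_j}$. Then draw, all independently, $Y_i\sim\bigotimes_t\mathbf q^t_i(Y_j)$ for $i<j$ and $\xi_t\sim\kappa^t(\cdot\,;Y_j)$ for $t\le n$.

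\begin{lemma}[Resampling]\label{lem:sweep}
As laws of the cells, $\cG_j$ and $\xi$, the measures $\mathbb Q_\alpha$ and $\mathbb Q'_{\alpha,j}$ are within $b^C/\nu$ in total variation. With $\mathbb Q_\alpha$-probability at least $1-b^C/\nu$, all features at stage $j$ satisfy $|f(\xi)-f(Y_j)|\le n^{-4}$.
\end{lemma}
\begin{proof}
Write $Y=Y_j$, $q=q_j$ and $\rho=\rho_{l_j}$, and restrict all measures to $\cF_{l_j}$. We introduce an intermediate law $\mathbb S$. Draw uniform signs $\xi^0=Y$ and sample from $P^Y$. For $t=1,\ldots,n$, obtain $\xi^t$ from $\xi^{t-1}$ by redrawing coordinate $t$ from $\kappa^t(\cdot\,;\xi^{t-1})$. Put $\xi=\xi^n$. Since $\rho(\xi^{t-1})q^t(\xi_t;\xi^{t-1})=\rho(\xi^t)q^t(Y_t;\xi^t)$, the density of the first $t$ steps, multiplied by $\prod_{t'\le t}Z^{t'}(\xi^{t'-1})$, equals
\begin{equation}\label{eq:reverse}
 2^{-d(n-t)}\prod_{t'\le t}\mu(\xi_{t'})\cdot\rho(\xi^t)\cdot\prod_{t'\le t}q^{t'}(Y_{t'};\xi^{t'}).
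\end{equation}
The last product disappears when we sum over $Y_1,\ldots,Y_t$, in this order.

\emph{The normalizations.}
Put $G_t=2^dq^t(\star;Y)\in[0,b]$. Then $\E G_t=1$, and $\E G_tG_{t'}(Y^{t\to\star})=1$ for $t\ne t'$. As $\rho(Y)q^t(\star;Y)\le\min(\rho(Y),\rho(Y^{t\to\star}))$, Lemma \ref{lem:stable}(a) gives $|\E G_tG_{t'}-1|\le b^C\delta$. So every partial sum of $G_t-1$ has second moment at most $2b^2n$. Apply Chebyshev's inequality, with threshold $\nu^7$, at the $\nu^3$ multiples of $\nu^7$. With probability at least $1-2b^2/\nu$, all partial sums are then at most $2b\nu^7$ in absolute value. On this event, which we call $\Omega$,
\begin{equation}\label{eq:Z}
 \max_{t\le n}\Bigl|\sum_{t'\le t}\log Z^{t'}(Y)\Bigr|\le b^C\nu^{-2}.
\end{equation}

\emph{The features.}
Say that step $t$ fails if it changes some feature of some cell, at a stage up to $j$, by more than $n^{-5}$. If $\Omega$ holds and no step before $t$ fails, then $\prod_{t'<t}Z^{t'}(\xi^{t'-1})\ge1/2$. On this event the law of the first $t-1$ steps is at most twice \eqref{eq:reverse}, with $t-1$ in place of $t$. Moreover,
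\[
 \rho(\xi^{t-1})\,\kappa^t(\xi_t;\xi^{t-1})\le2b\min\bigl(\rho(\xi^{t-1}),\rho(\xi^t)\bigr).
\]
By Lemma \ref{lem:stable}(a) and Markov's inequality, the probability that $\Omega$ holds and $t$ is the first failure is at most $n^C\delta\le n^{-2}$.

\emph{The densities.}
A union bound shows that, except with probability $b^C/n$, all the sampled options satisfy $q^t(Y_t;Y)\ge n^{-2}$ and $q^t(\xi_t;\xi^{t-1})\ge n^{-2}$. Suppose that this and $\Omega$ hold and that no step fails. This event has $\mathbb S$-probability at least $1-b^C/\nu$, and on it every feature varies by at most $n^{-4}$ along the whole sequence. Before the $Y_i$, $i<j$, are drawn, we have
\[
 \frac{d\mathbb Q'_{\alpha,j}}{d\mathbb S}=\prod_t\frac{\kappa^t(\xi_t;Y)}{\kappa^t(\xi_t;\xi^{t-1})},\qquad
 \frac{d\mathbb Q_\alpha}{d\mathbb S}=\prod_tZ^t(\xi^{t-1})\frac{q^t(Y_t;\xi)}{q^t(Y_t;\xi^t)},
\]
the second by \eqref{eq:reverse}. By \eqref{eq:Z}, both are $1+O(b^C/\nu)$ on our event. Hence both measures are within $b^C/\nu$ of $\mathbb S$. On the same event the two rules for drawing the earlier $Y_i$ differ by at most $Rbn^{-3}$ in total variation. Both assertions follow.
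\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mart}]
For a fixed cell, $f(Y_j)$ is $\cG_j$-measurable. Lemma \ref{lem:sweep} with $\alpha=0$ gives $\E|f-f(Y_j)|\le b^C/\nu$. By Lemma \ref{lem:stable}(b), $p_j^{a_v}$ is equally close to a marginal of $\mathbf q_j(Y_j)$. Conditional expectation is a best $L^1$ approximation up to a factor $2$, so \eqref{eq:meas} follows.

For \eqref{eq:mart}, we may replace $q_i(o)$ by $\tilde q_i(e)=q_i(o;Y_i)$, $i\in\{j-1,j\}$, at a cost $b^C/\nu$. Let $\varphi(e,x)$ be the sign of $\E[\tilde q_j(e)\mid\cG_{j-1},\chi=x]-\tilde q_{j-1}(e)$, or $0$ if this is undefined. It is $\cG_{j-1}$-measurable. Under $\Prob$ the cells are independent of $\cG_j$, so the quantity to be bounded is at most
\begin{equation}\label{eq:maxx}
 \E\max_x|U_j(x)-U_{j-1}(x)|,\qquad U_i(x)=\frac1n\sum_t\varphi(e_t,x)\tilde q_i(e_t).
\end{equation}
Now take $\alpha=\nu^{-9}$, so that $n\mu(o)\ge\nu$, and set
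\[
 U(x)=\frac1{2^dn\mu(o)}\sum_t\varphi(e_t,x)\one\{\xi_t=o\}.
\]
Under $\mathbb Q'_{\alpha,i}$, given the cells and $\cG_i$, these indicators are independent with means $2^d\mu(o)\tilde q_i(e_t)(1+O(b\alpha))$. By Bernstein's inequality and a union bound over $x$,
\[
 \max_x|U(x)-U_i(x)|\le C\sqrt{(\sH+\log\nu)/\nu}
\]
with probability at least $1-2/\nu$. By Lemma \ref{lem:sweep}, this holds for both $i=j-1$ and $i=j$ with $\mathbb Q_\alpha$-probability at least $1-b^C/\nu$. The resulting bound on $\max_x|U_j(x)-U_{j-1}(x)|$ involves only the cells and $\cG_j$. Their law under $\mathbb Q'_{\alpha,j}$ does not depend on $\alpha$, so their laws under $\mathbb Q_\alpha$, $\mathbb Q_0$ and $\Prob$ are within $b^C/\nu$ of each other. Therefore \eqref{eq:maxx} is at most $C\sqrt{(\sH+\log\nu)/\nu}+b^C/\nu$. This proves \eqref{eq:mart}, since $\nu$ is a large power of $\sH$.
\end{proof}

\section{The space of messages}\label{sec:messages}

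\subsection{The recursion in terms of likelihood ratios}
Let $\cX_k$ consist of one point. Let $\cX_{j-1}$ be the set of finitely supported laws of pairs $(\ell,x')$, where $x'\in\cX_j$ and $\ell:\{\pm1\}\to[e^{-5B},e^{5B}]$, such that $E\ell(+)=E\ell(-)=1$. The elements of $\cX_j$ are the \emph{messages} at stage $j$.

For $z\in(0,\infty)^{\{\pm1\}^d}$, put $U_k(\bx;z)=\sum_sz(s)$. For $\bx=(x_1,\ldots,x_d)\in\cX_{j-1}^d$, draw $(\ell_v,x'_v)\sim x_v$ independently and define, with $\gamma=m_{j-1}/m_j$,
\begin{equation}\label{eq:U}
 \bar U_j(\bx;z)=E\,U_j\Bigl(\bx';z\cdot\bigotimes_v\ell_v\Bigr),\qquad
 U_{j-1}(\bx;z)=\bar U_j(\bx;z^{1/\gamma})^\gamma.
\end{equation}
Products and powers of vectors are taken coordinatewise. We use the same notation with $d-1$ in place of $d$.

\begin{lemma}\label{lem:lip}
As functions of $z$, both $U_j$ and $\bar U_j$ are nondecreasing, homogeneous of degree one and $1$-Lipschitz for $\|\cdot\|_1$. They lie between $\max_sz(s)$ and $\sum_sz(s)$.
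\end{lemma}
\begin{proof}
All the claims pass from $U_j$ to $\bar U_j$, because the $\ell_v(\pm)$ have mean one. In passing to $U_{j-1}$, only the Lipschitz bound needs comment. The derivative in $z(s)$ is $\bigl(z(s)^{1/\gamma}/\bar U_j\bigr)^{1-\gamma}\partial_s\bar U_j$, and both factors are at most one.
\end{proof}

\subsection{A Hilbert space representation}
\begin{lemma}\label{lem:hilbert}
Let $0<\gamma<1$. There is a map $\Gamma(t,\phi)$, for real $t$ and $\phi$ in the unit ball of a real Hilbert space, with values in the unit ball of another one, such that
\begin{align}
 \langle\Gamma(t,\phi),\Gamma(u,\phi')\rangle&=2\cosh\gamma(t-u)-\bigl(2\cosh(t-u)-\langle\phi,\phi'\rangle\bigr)^\gamma,\label{eq:Gamma}\\
 \|\Gamma(t,\phi)-\Gamma(u,\phi')\|^2&\le\|\phi-\phi'\|^2+4(t-u)^2.\label{eq:Gammalip}
\end{align}
\end{lemma}
\begin{proof}
Write $(1-x)^\gamma=1-\sum_{i\ge1}a_ix^i$, where $a_i>0$. The right side of \eqref{eq:Gamma} is $\sum_{i\ge0}\varphi_i(t-u)\langle\phi,\phi'\rangle^i$, with the nonnegative functions
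\[
 \varphi_0(t)=2\cosh\gamma t-(2\cosh t)^\gamma,\qquad \varphi_i(t)=a_i(2\cosh t)^{\gamma-i}.
\]
Each kernel $\varphi_i(t-u)$ is positive definite. To see this, put $x=e^{2t}$ and $y=e^{2u}$, so that $2\cosh(t-u)=(x+y)/\sqrt{xy}$. Up to positive constants, $(x+y)^{\gamma-i}$ and $x^\gamma+y^\gamma-(x+y)^\gamma$ are equal to
\[
 \int_0^\infty e^{-xw}e^{-yw}w^{i-\gamma-1}\,dw\qquad\text{and}\qquad
 \int_0^\infty(1-e^{-xw})(1-e^{-yw})w^{-\gamma-1}\,dw.
\]
So we can write $\varphi_i(t-u)=\langle\mathsf e_i(t),\mathsf e_i(u)\rangle$, and $\Gamma(t,\phi)=\bigoplus_i\mathsf e_i(t)\otimes\phi^{\otimes i}$ satisfies \eqref{eq:Gamma}.

The generating function of $(\varphi_i(0))_i$ is $2-(2-x)^\gamma$. Thus $\sum_i\varphi_i(0)=1$, which gives $\|\Gamma\|\le1$, and $\sum_ii^2\varphi_i(0)=\gamma(2-\gamma)\le1$. The left side of \eqref{eq:Gammalip} equals
\[
 \sum_i\varphi_i(0)\|\phi^{\otimes i}-\phi'^{\otimes i}\|^2+2\sum_i\bigl(\varphi_i(0)-\varphi_i(t-u)\bigr)\langle\phi,\phi'\rangle^i.
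\]
This is at most $\|\phi-\phi'\|^2+2(1-\sum_i\varphi_i(t-u))$. Finally, $\sum_i\varphi_i(t)=2\cosh\gamma t-(2\cosh t-1)^\gamma\ge\max(0,3-2\cosh t)\ge1-2t^2$.
\end{proof}

\subsection{A finite partition}
\begin{theorem}[Entropy of messages]\label{thm:entropy}
Each $\cX_j$ has a partition into at most $\exp(\tau^{-C})$ classes with the following property. For all $\bx$ and $z$, replacing one message in $\bx$ by another one of the same class changes $U_j(\bx;z)$ by at most $\tau\|z\|_1$.
\end{theorem}
\begin{proof}
By symmetry, consider the first coordinate. Write $\bx=(x,\by)$, split $z=(z^+,z^-)$ according to $s_1$, and put $U^\pm=U_j(\by;z^\pm)$. We claim that there are vectors $\phi_j(x,t)$ and $\Psi_j(\by,z)$ in the unit ball of a Hilbert space such that, for all real $t$,
\begin{equation}\label{eq:repr}
 U_j(x,\by;e^tz^+,e^{-t}z^-)=e^tU^++e^{-t}U^--\sqrt{U^+U^-}\,\langle\phi_j(x,t),\Psi_j(\by,z)\rangle.
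\end{equation}
At stage $k$, take both vectors to be zero. Assume \eqref{eq:repr} at stage $j$, and let $x,\by$ be at stage $j-1$. Let $U'^\pm$ and $\Psi'$ be the quantities in \eqref{eq:repr} for $\by'$ and $z^{1/\gamma}\cdot\bigotimes_{v\ge2}\ell_v$. Put $\bar U^\pm=EU'^\pm$, $u=\frac12\log(\bar U^-/\bar U^+)$ and
\[
 \bar\phi=E\Bigl[\sqrt{\ell_1(+)\ell_1(-)}\;\phi_j\Bigl(x',\frac t\gamma+\frac12\log\frac{\ell_1(+)}{\ell_1(-)}\Bigr)\Bigr],\qquad
 \bar\Psi=\frac{E\bigl[\sqrt{U'^+U'^-}\,\Psi'\bigr]}{\sqrt{\bar U^+\bar U^-}}.
\]
Both vectors are in the unit ball, by the Cauchy--Schwarz inequality. By homogeneity and independence,
\[
 \bar U_j\bigl(x,\by;(e^tz^+,e^{-t}z^-)^{1/\gamma}\bigr)=\sqrt{\bar U^+\bar U^-}\,\bigl(2\cosh(t/\gamma-u)-\langle\bar\phi,\bar\Psi\rangle\bigr).
\]
Raise this to the power $\gamma$ and note that $U_{j-1}(\by;z^\pm)=(\bar U^\pm)^\gamma$. By \eqref{eq:Gamma}, we obtain \eqref{eq:repr} at stage $j-1$ with $\phi_{j-1}(x,t)=\Gamma(t/\gamma,\bar\phi)$ and $\Psi_{j-1}(\by,z)=\Gamma(u,\bar\Psi)$.

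For a set $\cK$ in a Hilbert space, let $\mathsf w(\cK)$ be its Gaussian width, that is, the supremum over finite subsets of the expected maximum of the isonormal Gaussian process. Put $T_j=5Bjm_j/m_0\le R^C$ and $\cK_j=\{\phi_j(x,t):x\in\cX_j,\ |t|\le T_j\}$. If $|t|\le T_{j-1}$, then $|t/\gamma|+5B\le T_j$. Hence $\bar\phi$ lies in the convex hull of $\cK_j\cup\{0\}$, which has width at most $\mathsf w(\cK_j)+1$. By the Sudakov--Fernique inequality, enlarging the increments of a centered Gaussian process enlarges its expected maximum. So \eqref{eq:Gammalip} gives
\[
 \mathsf w(\cK_{j-1})\le\mathsf w(\cK_j)+1+2T_j,
\]
and $\mathsf w(\cK_j)\le R^C$ for all $j$. By Sudakov's minoration, a set $\cK$ can be covered by $\exp(C\mathsf w(\cK)^2/\tau^2)$ sets of diameter at most $\tau$; see \cite[Chapter 7]{Ver} for both inequalities. Classify $x$ according to $\phi_j(x,0)\in\cK_j$. Since $\sqrt{U^+U^-}\le\|z\|_1$, the theorem follows from \eqref{eq:repr} with $t=0$.
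\end{proof}

\section{The induction over the stages}\label{sec:induction}

\subsection{Making the ports independent}
We recall the pinning lemma of \cite{Mon,RT}, together with its short proof.

\begin{lemma}\label{lem:pinning}
Let $\mathsf l_1,\ldots,\mathsf l_L$ take at most $e^{\sH_1}$ values each, let $\cG$ be a $\sigma$-algebra, and let $u\ge1$ be an integer. There is a set $I$ with $|I|\le u$ such that, for independent uniform $a_1,\ldots,a_d$, the law of $(\mathsf l_{a_1},\ldots,\mathsf l_{a_d})$ given $\cG$ and $(\mathsf l_a)_{a\in I}$ is on average within $d\sqrt{\sH_1/u}$, in total variation, of the product of its marginals.
\end{lemma}
\begin{proof}
Let $\mathsf h_i$ be the mean entropy of a uniformly chosen label, given $\cG$ and $i$ independently chosen labels. This sequence is nonincreasing and lies in $[0,\sH_1]$. Given $\cG$ and $i$ labels, the mean relative entropy of the law of $d$ more labels with respect to the product of its marginals is $\sum_{v<d}(\mathsf h_i-\mathsf h_{i+v})$. Its average over $0\le i<u$ is at most $d^2\sH_1/u$. Apply Pinsker's inequality and fix a good choice of the conditioned labels.
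\end{proof}

We work under $\Prob$, with the random cell $e=(a_1,\ldots,a_d;A)$. Given messages $x_a^j$ of the ports, write $\bx^j=(x^j_{a_1},\ldots,x^j_{a_d})$ and
\[
 \cE_j=\E\,q_j(\star)\,\bigl|U_j(\bx^j;e^{m_jc_{l_j}})-1\bigr|.
\]

\begin{proposition}\label{prop:induction}
Let $\upsilon_1,\ldots,\upsilon_k$ be independent uniform variables, independent of everything else. There are messages $x_a^j\in\cX_j$, $a\le L$, measurable with respect to $\cG_j$ and $\upsilon_{>j}$, such that $\cE_0\le7B/\sqrt R$.
\end{proposition}
\begin{proof}
At stage $k$ there is only one message, and $\cE_k=0$ because $\sum_se^{c_r(s)}=1$. Suppose that the $x_a^j$ have been constructed.

\emph{The new messages.}
Label port $a$ by $\lfloor\hat p_j^a(+)/\tau\rfloor$ and by the class of $x_a^j$ in Theorem \ref{thm:entropy}. There are at most $e^{\sH_1}$ labels, with $\sH_1=\tau^{-C}$. Apply Lemma \ref{lem:pinning} with $u=\lceil\sH_1/\tau^2\rceil$ and with $\cG$ generated by $\cG_{j-1}$ and $\upsilon_{>j}$. Let $\chi$ be the vector of the labels in $I$. It takes at most $e^{\sH}$ values, so \eqref{eq:mart} applies for each value of $\upsilon_{>j}$.

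Write $\E'$ for expectation given $\cG$ and $\chi$, and put $\bar p^a=\E'\hat p^a_j$. Let $\bar x_a$ be the law of $(\hat p_j^a/\bar p^a,x_a^j)$ given $\cG$ and $\chi$. It belongs to $\cX_{j-1}$, since $p^a_j\ge e^{-5B}$ by \eqref{eq:rho}. Use $\upsilon_j$ to generate a variable $\tilde\chi$ that has the same law as $\chi$ given $\cG$. Define $x_a^{j-1}$ by substituting $\tilde\chi$ for $\chi$ in $\bar x_a$. All later steps condition on $\upsilon_j$, and this is the sense in which the shared variable is frozen.

\emph{The error.}
Let $\hat w$, $\hat{\mathbf q}$ and $\hat q(\star)$ be the conditional expectations of $w_{j-1}$, $\mathbf q_{j-1}$ and $q_{j-1}(\star)$ given $\cG_{j-1}$. We write $\approx$ when the difference has mean absolute value, or mean $\ell^1$ norm, at most $b^C\tau$. By the inequality $|x^\gamma-1|\le|x-1|$, Lemma \ref{lem:lip} and \eqref{eq:meas},
\begin{equation}\label{eq:step1}
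 \cE_{j-1}\le\E\bigl|\bar U_j(\bx^{j-1};w_{j-1})-q_{j-1}(\star)\bigr|
 \le\E\bigl|\bar U_j(\bar\bx;\hat w)-\hat q(\star)\bigr|+b^C\tau.
\end{equation}
In the last step we replaced $\tilde\chi$ by $\chi$, which is allowed because $\hat w$ and $\hat q(\star)$ are $\cG$-measurable.

Put $\vartheta=w_{j-1}/\mathbf q_{j-1}$ and $\hat\vartheta=\hat w/\hat{\mathbf q}$. Their entries are in $(0,1]$. Taking marginals in \eqref{eq:meas} and \eqref{eq:mart} gives $\bar p^{a_v}\approx\hat p^{a_v}_{j-1}$, and therefore $\hat w\approx\hat\vartheta\cdot\bigotimes_v\bar p^{a_v}$. By \eqref{eq:U}, $\bar U_j(\bar\bx;\hat\vartheta\cdot\bigotimes_v\bar p^{a_v})$ is the integral of
\[
 U_j\Bigl(\bx^j;\hat\vartheta\cdot\bigotimes_v\hat p_j^{a_v}\Bigr)
\]
when the $d$ pairs $(\hat p_j^{a_v},x^j_{a_v})$ are drawn independently from their laws given $\cG$ and $\chi$. This function takes values in $[0,1]$. By Lemma \ref{lem:lip} and Theorem \ref{thm:entropy}, the labels determine it up to $3d\tau$. We may thus replace the product law by the joint law, using Lemma \ref{lem:pinning}. The fact that the ports of a cell are distinct costs at most $d^2/L$. We get
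\begin{equation}\label{eq:step2}
 \bar U_j(\bar\bx;\hat w)\approx\E'U_j\Bigl(\bx^j;\hat\vartheta\cdot\bigotimes_v\hat p_j^{a_v}\Bigr)\approx\E'U_j(\bx^j;\hat\vartheta\cdot\mathbf q_j).
\end{equation}

Next, $\E\,q_{j-1}(s)|\hat\vartheta(s)-\vartheta(s)|\le2\tau^2$ by \eqref{eq:meas}. Since $q_j(s)$ is a martingale when the signs outside the cell are known, $\E[q_j(s);q_{j-1}(s)\le\tau]\le\tau$. Together these give $\E\,q_j(s)|\hat\vartheta(s)-\vartheta(s)|\le3\tau$. So $\hat\vartheta$ can be replaced by $\vartheta$ in \eqref{eq:step2}.

By \eqref{eq:basic} at the stages $j-1$ and $j$,
\[
 \vartheta(s)q_j(s)=q_j(\star)\,e^{m_jc_{l_j}(s)}\,e^{-\Delta_j(s)},\qquad
 \Delta_j(s)=\frac1r\sum_{l_{j-1}\le i<l_j}\bigl(c_i(s)-c_{l_{j-1}}(s)\bigr).
\]
Here $|\Delta_j|\le3B/R\le1$. Finally, $\E'q_j(\star)\approx\hat q(\star)$ by Proposition \ref{prop:mart}. Combining these facts with \eqref{eq:step1}, \eqref{eq:step2} and Lemma \ref{lem:lip} gives
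\begin{equation}\label{eq:recursion}
 \cE_{j-1}\le\cE_j+b^C\tau+2\sum_s\E\,q_j(\star)|\Delta_j(s)|.
\end{equation}

\emph{Summation.}
The weight $2^dq_j(\star)$ changes the option of the cell to $\star$. Let $\E^\star$ be the corresponding expectation. Under it, $-c_i(s)$ is a submartingale with values in $[0,3B]$, by \eqref{eq:rec} and Jensen's inequality. For $l_{j-1}\le i\le l_j$ it follows that
\[
 \E^\star\bigl(c_i(s)-c_{l_{j-1}}(s)\bigr)^2\le\mathsf v_j(s):=\E^\star c_{l_j}(s)^2-\E^\star c_{l_{j-1}}(s)^2,
\]
and $\sum_j\mathsf v_j(s)\le9B^2$. The last term of \eqref{eq:recursion} is at most $2^{1-d}R^{-1}\sum_s\sqrt{\mathsf v_j(s)}$. Its sum over the at most $R$ stages is at most $6B/\sqrt R$. Since $Rb^C\tau\le B/\sqrt R$, the proposition follows.
\end{proof}

\subsection{Proof of the approximation theorem}
\begin{proof}[Proof of Theorem \ref{thm:approx}]
For a function $c$ on $\{\pm1\}^d$, put $\Phi(c)=m_0^{-1}\log U_0(\bx^0;e^{m_0c})$. This functional is monotone and commutes with adding constants. By \eqref{eq:c} and Lemma \ref{lem:lip}, $U_0(\bx^0;e^{m_0c_{l_0}})\ge2^{-d}$. Also $q_0(\star)\ge e^{-4}2^{-d}$, as in the proof of Lemma \ref{lem:stable}(c). Proposition \ref{prop:induction} therefore gives $\E|\Phi(c_{l_0})|\le b^C\cE_0\le1/b$. With $V(o)=V_{l_0}(S^{1\to o})$, this reads
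\[
 \E\bigl|\Phi(A+V)-V(\star)\bigr|\le1/b,\qquad A\sim\pi'.
\]
Up to a factor $2$, the same bound holds both for $A\sim\pi$ and for $A=0$.

Let $P^{\rm res}$ be the measure with the switches and the $(n-1)d$ pins outside the cell. It has the law of the perturbed system of Section \ref{sec:pert}, and the sites of the cell are uniform and independent of it. By the chain rule, the difference of the two numbers $V(\star)$, for $A$ and for $0$, is the value $A^\circ_{l_0}$ under $P^{\rm res}$. Subtracting, and using Lemma \ref{lem:stable}(c), we obtain for $A\sim\pi$
\begin{equation}\label{eq:almost}
 \E\Bigl|A^\circ_{l_0}-\Phi\Bigl(A+\sum_v\mathsf g_{a_v}s_v\Bigr)+\Phi\Bigl(\sum_v\mathsf g_{a_v}s_v\Bigr)\Bigr|\le\frac Cb.
\end{equation}

Fix $A$. On $\cF_{l_0}$, the density of $P^S$ relative to $P^{\rm res}$ lies between $e^{-2m_0B}$ and $e^{2m_0B}$. Together with \eqref{eq:hoeffding}, this shows that $\E A^\circ_{l_0}$ is within $C/b$ of the mean root value of $A^\circ$ under $P^{\rm res}$. By the chain rule, that is within $1/b$ of $\E W_N(H+A)-W_N(H)$.

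It remains to recognize the difference of the two terms $\Phi$ as the value of a trial. The message $x_a^0$ generates a Markov chain $(\ell_{a,j},x'_{a,j})_{1\le j\le k}$, in which each pair is drawn from the preceding message. Put
\[
 \mathsf z_a(s)=e^{\mathsf g_as}\prod_{j=1}^k\ell_{a,j}(s)^{1/m_j},\qquad s=\pm1.
\]
By \eqref{eq:U}, $\Phi(A+\sum_v\mathsf g_{a_v}s_v)$ is the root value of $\log\sum_se^{A(s)}\prod_v\mathsf z_{a_v}(s_v)$, for $d$ independent chains and the parameters $m_1,\ldots,m_k$. Tilt each chain by $\log(\mathsf z_a(+)+\mathsf z_a(-))$, which keeps the chains independent. At the last level, where $m_k=1$, attach to each chain a sign with law proportional to $\mathsf z_a$. By the chain rule, the difference of the two terms $\Phi$ is the root value of $A$ evaluated at these $d$ signs.

Define $\cT$ as follows. The root coordinate $Z_0$ selects a uniform port, and $Z_1,\ldots,Z_k$ generate its tilted chain and its sign. This trial depends only on $(\mathsf g_a,x_a^0)_{a\le L}$, so it is independent of the cell. The average of the above root value over tuples of distinct ports is within $bd^2/L\le1/b$ of $\cT(A)$. The theorem now follows from \eqref{eq:almost} by Jensen's inequality.
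\end{proof}

\section{Proof of the M\'ezard--Parisi lower bound}\label{sec:final}

In this section $C$ may depend on $K$ and $\lambda$, while $C_0$ denotes absolute constants.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{1. Truncate the cavity functions.}
Let $b$ be large and $d=\lfloor\log_2b\rfloor$. Let $A$ be $A_{\rm site}$ or $A_{\rm bond}$. Let $\mathsf N$ be the number of its clauses and $\Theta$ the sum of their sup norms, so that $\osc A\le2\Theta$. If $2\Theta\le b$ and $K\mathsf N\le d$, let $\hat A$ be $A-\min A$, rounded down to multiples of $1/b$ and padded with dummy arguments. Otherwise let $\hat A=0$. Then
\begin{equation}\label{eq:trunc}
 \E\|A-\min A-\hat A\|_\infty\le\frac1b+\frac{4\E\Theta^2}b+2\,\E\|\theta\|_\infty\,\E\bigl[\mathsf N\,2^{K\mathsf N-d}\bigr]\le\frac{C\sJ^2}b.
\end{equation}
Let $\pi$ be the equal mixture of the laws of $\hat A_{\rm site}$ and $\hat A_{\rm bond}$, and use it to define $W_M$ for all sizes $M$.

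\emph{2. Add one spin.}
The perturbation has at most $b^{C_0}$ terms, each bounded by $3B$. In the system of size $M+1$, each term involves the last site with probability at most $d/M$. Drawing their sites from $\{1,\ldots,M\}$ instead changes $W_{M+1}$ by at most $b^{C_0}/M$.

Let $H^-$ be the part of $H_{M+1}$ that does not involve the last site. Its number of clauses is Poisson with mean $\lambda M(M/(M+1))^{K-1}$. So $H_M$ is distributed as $H^-$ plus an independent Poisson number of clauses with mean $\lambda(K-1)+O(1/M)$. The clauses of $H_{M+1}$ that contain the last site exactly once have mean number $\lambda K+O(1/M)$, and those that contain it more than once have mean number $O(1/M)$. Since $\zeta_r=1$, we can sum over the last spin first. By the symmetry of the clause law,
\[
 \E W_{M+1}(H_{M+1})-\E W_M(H_M)\ge\E W_M(H^-+A_{\rm site})-\E W_M(H^-+A_{\rm bond})-\frac{b^{C_0}+C\sJ}M,
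\]
where the two functions are evaluated at independent uniform sites. Now apply Theorem \ref{thm:approx} for each fixed $H^-$, together with \eqref{eq:trunc}. The same random trial serves both functions, and each of its realizations is admissible in \eqref{eq:P}. The difference of the two terms on the right is therefore at least $\cP-C\sJ^2/b$.

Sum over $M<N$. Using $|X^{\rm pert}|\le b^{C_0}$ and $|\cP|+|F_1|\le C\sJ$, we get
\[
 F_N\ge\cP-\frac{C\sJ^2}b-(b^{C_0}+C\sJ)\frac{1+\log N}N.
\]
Take $b$ of order $N^{2c}$, where $c>0$ is a small enough absolute constant. Then
\begin{equation}\label{eq:quadratic}
 F_N\ge\cP-C\sJ^2N^{-2c}.
\end{equation}

\emph{3. Make the error linear in $\sJ$.}
Multiplying a function by $\beta$ and dividing the parameters of a trial by $\beta$ multiplies its value by $\beta$. A trial may also be given an extra last level that it does not use. Hence
\[
 \frac{\cP(\beta)}\beta=\inf_{\cT:\,m_k\le\beta}\E\Bigl[\cT\Bigl(\frac1\beta\log\sum_\varsigma e^{\beta A^\varsigma}\Bigr)-\cT(A_{\rm bond})\Bigr].
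\]
This is nonincreasing in $\beta$ and tends to $\cP_\infty$ as $\beta\to\infty$. Also, $E_N\le F_N(\beta)/\beta\le E_N+\beta^{-1}\log2$. If $\sJ\le N^c$, then \eqref{eq:quadratic} already gives the first bound in \eqref{eq:lower}. Otherwise apply \eqref{eq:quadratic} at $\beta=N^c/\sJ<1$, where the quantity \eqref{eq:J} is at most $2N^c$:
\[
 \cP\le\frac{\cP(\beta)}\beta\le\frac{F_N(\beta)+C}\beta\le F_N+\frac{C+\log2}\beta=F_N+(C+\log2)\sJ N^{-c}.
\]
So the first bound in \eqref{eq:lower} always holds. Apply it to $(\beta\theta,\beta h)$, divide by $\beta$ and let $\beta\to\infty$ to get the second. For the models in \eqref{eq:twosided}, the quantity \eqref{eq:J} at inverse temperature $\beta$ is $1+\beta$. The remaining inequalities there are the Franz--Leone bound and its limit as $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graphs}]
Take $K=2$ and $\lambda=\gamma/2$. The clauses form a multigraph, which can be coupled with $G(N,\gamma/N)$ so that the expected number of differing edges is bounded in terms of $\gamma$. One edge changes $\mathrm{OPT}_N$ by at most one. For $\theta=(1-\sigma_1\sigma_2)/2$ and $h=0$, the maximum of $H_N$ is the maximum cut. For $\theta=-\one\{\sigma_1=\sigma_2=1\}$ and $h=1/2$, the number $H_N+N/2$ is the size of the set $\{i:\sigma_i=1\}$ minus the number of edges inside it. Its maximum is the independence number. In both cases $\beta\theta$ satisfies \eqref{eq:PT} with a constant $\kappa_1\in(-1,0)$, for every $\beta>0$. Thus $E_N\le\cP_\infty$, and \eqref{eq:lower} completes the proof.
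\end{proof}

\end{document}
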